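\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\im}{\operatorname{im}}

\title{\textbf{Counting Stable Equilibria of Multi-Constraint Safety Filters for a Fixed Linear Loop}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A control-barrier-function safety filter with $p$ affine constraints can create equilibria on the faces of the safe set. This paper fixes a linear plant with $m$ independent inputs, a stabilizing nominal gain, and the filter weight, and asks how many asymptotically stable equilibria the choice of safe set alone can produce, under the usual feasibility and linear-independence assumptions. We prove a dichotomy. If $m=1$ or an explicit dissipation inequality holds, the origin is always the only one. For every other loop, the worst-case number is $\Theta(p^{\lfloor m/2\rfloor})$, and it is exactly $p+1$ when $m=2$ and $p\ge3$. Every controllable underactuated plant with $m\ge2$ falls in the second case, whatever the gain and weight. We also show that the number never exceeds $2^{p-1}$. Fully actuated loops with one expansion rate, smaller than each contraction rate, attain this bound for all $p\le2\lfloor m/2\rfloor+1$, and no loop attains it for larger $p$.
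\end{abstract}

\section{Introduction}

A safety filter based on control barrier functions (CBFs) solves a quadratic program (QP) to keep the state in a safe set while staying close to a nominal input \cite{ames}. The controller is usually designed first, and the constraints come later from the task. The filter may then stop the system at an unintended point, and if that point is asymptotically stable, small perturbations will not release it. This paper asks: for a given linear plant, controller, and filter weight, how many stable equilibria can $p$ affine constraints create?

Stable undesired equilibria are known to occur with nonlinear barriers \cite{reis,jnls}. For a linear system with one affine constraint and a nonsingular active mode, there is at most one undesired equilibrium, and it is unstable \cite{single}; planar regions of attraction are described in \cite{kiss}. For several constraints, Mousavi, Mestres, and Ames \cite{source} show that undesired equilibria lie on the active faces, characterize mode stability by a minimum-phase test, and give Lyapunov conditions for global stability. They note that several equilibria may coexist, but do not determine how many faces can carry one or how many can be stable. We know of no earlier count for these filters.

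The closest counting results come from complementarity problems. An alternation of indices bounds the number of stable fixed points of a nondegenerate competitive threshold-linear network with $p$ neurons by $2^{p-1}$ \cite[Cors.~2.7 and 2.19]{curto}, and a related stable-set argument bounds the number of Nash equilibria \cite{ickstadt}. Our upper bound adapts this idea and allows degenerate equilibria. Triangular matrices with rapidly growing scales are a classical source of exponential examples \cite{murty,adsul}. Those constructions choose the matrix. Here the dynamics are prescribed, only the safe set may be chosen, and the equilibria must be dynamically stable.

We first bound the number of stable equilibria by $2^{p-1}$ and by $O(p^{\lfloor m/2\rfloor})$, where $m$ is the number of inputs (Thm.~\ref{thm:upper}). We then construct polyhedra with an equilibrium on every face (Prop.~\ref{prop:saturated}). They show that \emph{every} loop with $m\ge2$ that violates one dissipation inequality attains the order $p^{\lfloor m/2\rfloor}$ (Thm.~\ref{thm:dichotomy}). This includes every tuning of every controllable underactuated multi-input plant (Cor.~\ref{cor:tuning}). Finally, we show that $2^{p-1}$ is attained, on the largest possible range of $p$, by an open class of fully actuated loops bordering the dissipative ones (Thm.~\ref{thm:exact}). In even dimension $n$, an arbitrarily small change of the nominal gain can thus raise the worst case over simplices from one stable equilibrium to $2^n$.

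\section{Problem Setup and Equilibrium Structure}

\textbf{Notation.} Let $[p]:=\{1,\dots,p\}$. We write $0\le a\perp b\ge0$ if $a,b$ are nonnegative vectors with $a^\top b=0$. An empty matrix is Hurwitz and has determinant one. Faces of a polyhedron are nonempty and include the polyhedron itself. A polyhedron given by inequalities is \emph{simple} if the normals that are tight at any one of its points are linearly independent. A vector $v$ is \emph{positive} for a square matrix $Q$ if $v^\top Qv>0$.

\subsection{Linear Loop and Safety Filter}

A \emph{loop} consists of a plant $\dot x=Ax+Bu$, with $B\in\R^{n\times m}$ of rank $m\ge1$, a gain $K$ for which $A_0:=A-BK$ is Hurwitz, a weight $G\succ0$, and a rate $\alpha>0$. Throughout,
\[
M:=BG^{-1}B^\top,\qquad k:=\lfloor m/2\rfloor .
\]
Given $C=[c_1\ \cdots\ c_p]$ with $c_i^\top B\ne0$ and a vector $d>0$, let $h(x):=C^\top x+d$ and $\cC:=\{x:h(x)\ge0\}$. The filter minimizes $\frac12(u+Kx)^\top G(u+Kx)$ subject to
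\[
C^\top(Ax+Bu)+\alpha h(x)\ge0 .
\]
The constraints are \emph{admissible} if, at each $x\in\cC$, this QP is feasible and the vectors $B^\top c_i$ active at its optimizer are linearly independent. These are the standing assumptions of \cite{source}. They make $\cC$ forward invariant for a continuous piecewise-affine field $f$, determined by the optimality conditions
\begin{equation}\label{eq:kkt}
\begin{gathered}
f(x)=A_0x+MC\mu,\\
0\le\mu\perp C^\top f(x)+\alpha h(x)\ge0 .
\end{gathered}
\end{equation}
Let $C_\cI$ contain the columns indexed by $\cI\subseteq[p]$. When $S_\cI:=C_\cI^\top MC_\cI\succ0$, imposing these constraints as equalities gives a mode with matrix
\begin{equation}\label{eq:mode}
\tilde A_\cI=A_0-MC_\cI S_\cI^{-1}C_\cI^\top(A_0+\alpha I).
\end{equation}
Set $N:=-C^\top A_0^{-1}MC$. The determinant factorization of \cite[Thm.~1]{source}, evaluated at zero, reads
\begin{equation}\label{eq:det}
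\det(-\tilde A_\cI)=\frac{\alpha^{|\cI|}\det(-A_0)}{\det S_\cI}\,\det N_{\cI\cI}.
\end{equation}

\subsection{Equilibria and Sinks}

By \eqref{eq:kkt}, $x$ is an equilibrium in $\cC$ if and only if, for some $\mu$,
\begin{equation}\label{eq:eq}
A_0x+MC\mu=0,\qquad 0\le\mu\perp h(x)\ge0 .
\end{equation}
In that case $h(x)=d+N\mu$, and the active set is $\{i:h_i(x)=0\}$.

\begin{definition}
A \emph{sink} is an equilibrium that is asymptotically stable for the dynamics on $\cC$. For a fixed loop and $p\ge1$, $s(p)$ is the largest number of sinks over all admissible families of at most $p$ constraints. The loop is \emph{dissipative} if
\begin{equation}\label{eq:diss}
A_0M+MA_0^\top\preceq0 .
\end{equation}
\end{definition}

The origin is always a sink and is included in the count. Both $s(p)$ and \eqref{eq:diss} are invariant under linear changes of state and input coordinates.

\section{Upper Bounds on the Number of Sinks}

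This section assigns an index set to each sink and shows that these sets cannot be adjacent. Neither hyperbolicity nor strict complementarity is assumed.

\subsection{Active-Set Labels}

\begin{proposition}\label{prop:label}
Let $x$ be a sink with active set $\cA$, and let $\cS$ be the support of its multiplier $\mu$. There is a set $\cI$ with $\cS\subseteq\cI\subseteq\cA$ and $\det N_{\cI\cI}>0$.
\end{proposition}

\begin{proof}
For $v\in\R^n$, let $g(v):=A_0v+MC_\cA\xi$, where $\xi$ and $w:=C_\cA^\top(g(v)+\alpha v)$ satisfy
\[
w_i=0\ \ (i\in\cS),\qquad 0\le\xi_i\perp w_i\ge0\ \ (i\in\cA\setminus\cS).
\]
Since $S_\cA\succ0$, these are the optimality conditions of a strictly convex QP in $\xi$ over a fixed cone. Thus $\xi$ and $g$ are continuous and positively homogeneous in $v$. Moreover, $g(v)$ always equals $\tilde A_\cI v$ for some $\cS\subseteq\cI\subseteq\cA$. For small $v$, the multiplier $\mu+\xi$ satisfies \eqref{eq:kkt} at $x+v$, so $f(x+v)=g(v)$.

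Suppose $g(v)=\lambda v$ with $v\ne0$ and $\lambda\ge0$. Then $(\lambda+\alpha)C_\cA^\top v=w\ge0$, so $x+\rho v\in\cC$ for small $\rho\ge0$. On this segment the dynamics are $\dot\rho=\lambda\rho$, contradicting asymptotic stability. Hence $\theta v-(1-\theta)g(v)\ne0$ for all $v\ne0$ and $\theta\in[0,1]$, and $-g$ has Brouwer degree one on the unit ball.

Choose a small vector outside the images of all singular $\tilde A_\cI$ and outside all subspaces $\tilde A_\cI\ker(\tilde A_\cI-\tilde A_{\cI'})$ with $\tilde A_\cI\ne\tilde A_{\cI'}$. It has finitely many preimages under $-g$. By continuity, $g$ coincides near each of them with one nonsingular mode matrix. The degree is the sum of the corresponding signs of $\det(-\tilde A_\cI)$, so one sign is positive. Now apply \eqref{eq:det}.
\end{proof}

Fix one such set for each sink and call it the \emph{label}. Labels have at most $m$ elements, and the origin has label $\emptyset$.

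\begin{corollary}\label{cor:adjacent}
The labels of distinct sinks differ in at least two elements.
\end{corollary}

\begin{proof}
A label $\cI$ determines $\mu$ through $N_{\cI\cI}\mu_\cI=-d_\cI$, and hence determines the sink. Suppose sinks $x,x'$ have labels $\cI$ and $\cI'=\cI\cup\{j\}$, with $j\notin\cI$. The vector $\mu'-\mu$ is supported on $\cI'$, and $h(x')-h(x)=N(\mu'-\mu)$ vanishes on $\cI$. Eliminating the coordinates in $\cI$ and using $h_j(x')=\mu_j=0$ gives
\[
-h_j(x)=\frac{\det N_{\cI'\cI'}}{\det N_{\cI\cI}}\,\mu_j' .
\]
The left side is nonpositive and the right side is nonnegative. Thus $\mu'_j=0$, so $\mu'=\mu$ and $x'=x$, a contradiction.
\end{proof}

\subsection{Counting Bounds}

\begin{theorem}\label{thm:upper}
For every loop:
\begin{enumerate}
\item $s(p)\le2^{p-1}$, with strict inequality if $p>2k+1$;
\item $s(p)\le2^{m+1}\binom pk$ for $p\ge m$;
\item $s(p)=1$ if $m=1$, and $s(p)\le p+1$ if $m=2$;
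\item if the loop is dissipative, the origin is the only equilibrium for every admissible family.
\end{enumerate}
\end{theorem}

\begin{proof}
1) By Cor.~\ref{cor:adjacent}, the labels form an independent set in the $p$-cube. Each label meets $p$ of its $p2^{p-1}$ edges, so there are at most $2^{p-1}$ labels. At equality, every edge contains exactly one label. Since $\emptyset$ is a label, all sets of even size are then labels, which forces $2\lfloor p/2\rfloor\le m$.

2) By \eqref{eq:eq}, all equilibria lie in the $m$-dimensional polyhedron $\mathcal P:=\cC\cap\im(A_0^{-1}B)$. Two equilibria in the relative interior of the same face of $\mathcal P$ have the same active set, so the segment between them consists of equilibria. Hence there are no more sinks than faces.

Factoring out the lineality space and adding one distant inequality turns $\mathcal P$ into a polytope of dimension $r\le m$, with at most $p+1$ facets and no fewer faces. By the upper bound theorem \cite{mcmullen}, such a polytope has at most $\sum_{j=0}^r2^j\eta_j$ faces, where $\eta_j=\eta_{r-j}=\binom{p-r+j}{j}$ for $j\le r/2$. Each $\eta_j$ is at most $\binom pk$.

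3) No label is a singleton, since $\emptyset$ is a label. This settles $m=1$. If $m=2$, each nonzero sink has a label $\cI$ of size two. Nonsingularity of $N_{\cI\cI}$ implies that of $C_\cI^\top A_0^{-1}B$, so the sink is one of the at most $p$ vertices of $\mathcal P$.

4) By \eqref{eq:diss},
\[
N+N^\top=-C^\top A_0^{-1}(A_0M+MA_0^\top)A_0^{-\top}C\succeq0 .
\]
Thus $0=\mu^\top h(x)\ge\mu^\top d$, which gives $\mu=0$ and $x=0$.
\end{proof}

\section{Equilibria on Every Face}

We now construct safe sets for a given loop. We first select $m$ outputs with stable zero dynamics, then put their steady-state matrix in triangular form, and finally build polyhedra adapted to that form.

\subsection{Minimum-Phase Outputs}

Rescale the input so that $G=I$, and choose state coordinates $x=(z,y)\in\R^{n-m}\times\R^m$ in which
\[
B=\begin{bmatrix}0\\I\end{bmatrix},\qquad
A_0=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}.
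\]
Then
\begin{equation}\label{eq:blocks}
A_0M+MA_0^\top=\begin{bmatrix}0&A_{12}\\A_{12}^\top&A_{22}+A_{22}^\top\end{bmatrix}.
\end{equation}
Replacing $y$ by $y-Lz$ preserves $B$ and replaces $A_{11}$ by $A_{11}+A_{12}L$. The pair $(A_{11},A_{12})$ is stabilizable, because a left eigenvector of $A_{11}$ that annihilates $A_{12}$ extends by zero to one of $A_0$. We may therefore make $A_{11}$ Hurwitz, and we call such coordinates \emph{normal}. In normal coordinates, define
\[
Q:=A_{22}-A_{21}A_{11}^{-1}A_{12}.
\]
Since $\det(-A_0)=\det(-A_{11})\det(-Q)$, the sign of $\det Q$ is $(-1)^m$.

Let $P=\{y:a_i^\top y+d_i\ge0,\ i\in[p]\}$ be simple, with $d>0$. A point $y\in P$ with tight set $\cI$ is a \emph{strict rest point} of $(Q,P)$ if
\begin{equation}\label{eq:rest}
Qy+\sum_{i\in\cI}\mu_ia_i=0\quad\text{with all }\mu_i>0 .
\end{equation}

\begin{lemma}\label{lem:lift}
In normal coordinates, the constraints defining $\cC=\R^{n-m}\times P$ are admissible. Each strict rest point $y$, with tight set $\cI$, gives an equilibrium $x=(-A_{11}^{-1}A_{12}y,\,y)$ near which $f$ is affine with matrix $\tilde A_\cI$. Its eigenvalues are $-\alpha$, repeated $|\cI|$ times, and those of $Z^\top A_0Z$, where the columns of $Z$ are an orthonormal basis of $\ker C_\cI^\top$. If $y$ is a vertex of $P$, then $x$ is exponentially stable.
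\end{lemma}

\begin{proof}
The input assigns $\dot y$ freely, and the CBF inequalities say that $y+\dot y/\alpha\in P$. The QP is thus feasible, and its active gradients $B^\top c_i=a_i$ are independent because $P$ is simple.

We have $A_0x=(0,Qy)$ and $Mc_i=c_i=(0,a_i)$, so \eqref{eq:rest} gives \eqref{eq:eq}. In mode $\cI$, the multipliers and the remaining slacks are affine in the state and positive at $x$, so this mode satisfies \eqref{eq:kkt} nearby. By \eqref{eq:mode}, $C_\cI^\top\tilde A_\cI=-\alpha C_\cI^\top$ and $Z^\top\tilde A_\cI Z=Z^\top A_0Z$, which gives the spectrum. At a vertex, $\ker C_\cI^\top$ is the $z$-space, and we may take $Z^\top A_0Z=A_{11}$.
\end{proof}

The next result uses the freedom in the choice of outputs. A skew-symmetric modification changes their steady-state gain while preserving a Lyapunov function of the zero dynamics.

\begin{proposition}\label{prop:output}
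If $m\ge2$ and the loop is not dissipative, there are normal coordinates in which $Q$ is nonsymmetric and has a positive vector.
\end{proposition}

\begin{proof}
Start from any normal coordinates. If $A_{12}=0$, which includes the case $m=n$, then $Q=A_{22}$ is Hurwitz. It has a positive vector by \eqref{eq:blocks}, so it cannot be symmetric.

Suppose $A_{12}\ne0$. The $y$- and $z$-blocks of $-A_0^{-1}B$ are
\[
D:=-Q^{-1},\qquad T:=-A_{11}^{-1}A_{12}D\ne0 .
\]
Replacing $y$ by $y-Lz$ changes $D$ to $D_L:=D-LT$.

Choose orthonormal $b_1,b_2\in\R^m$ with $A_{12}b_1\ne0$ and $Tb_2\ne0$; the first two columns of a generic rotation will do. The symmetric matrices $X\succ0$ with $XA_{11}+A_{11}^\top X\prec0$ form a nonempty open set. Hence one of them has $\sigma:=(A_{12}b_1)^\top X(Tb_2)\ne0$. Put
\[
L:=\kappa\,(b_2b_1^\top-b_1b_2^\top)A_{12}^\top X .
\]
The matrix $XA_{12}L$ is skew-symmetric, so $A_{11}+A_{12}L$ is Hurwitz for every $\kappa\in\R$. Also,
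\[
b_2^\top D_Lb_2=b_2^\top Db_2-\kappa\sigma,
\]
which is negative for a suitable $\kappa$. Both properties are open in $L$. Since $T\ne0$ and $m\ge2$, a small further change of $L$ makes $D_L$ nonsymmetric. The new matrix $Q=-D_L^{-1}$ is then nonsymmetric and has the positive vector $D_Lb_2$.
\end{proof}

\subsection{Triangular Form}

For a nonsymmetric matrix, one positive vector yields an almost entirely positive triangular basis. Results of this kind are known in the theory of bilinear forms \cite{ballantine,mccammond}; we prove the version needed here.

\begin{lemma}\label{lem:tri}
Let $Q\in\R^{m\times m}$, $m\ge2$, be nonsingular and nonsymmetric, with a positive vector. There is an invertible $V$ such that $V^\top QV$ is lower triangular, has diagonal $(1,\dots,1,\operatorname{sign}\det Q)$, and has a nonzero $(m,m-1)$ entry.
\end{lemma}

\begin{proof}
For positive $v$, let $H_v:=\{w:v^\top Qw=0\}$. This hyperplane is complementary to $v$, and the form $Q$ is nonsingular on it. If $m=2$, take $v$ and a nonzero vector of $H_v$, and rescale them. The off-diagonal entry is nonzero by nonsymmetry. For $m\ge3$, induction applies once we find a positive $v$ such that $Q$ restricted to $H_v$ is nonsymmetric and has a positive vector.

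Suppose first that no $H_v$ contains a positive vector. Then $Q_s:=(Q+Q^\top)/2$ has exactly one positive eigenvalue, since every plane meets $H_v$ nontrivially. The positive vectors thus form two opposite open convex cones $\pm\mathcal K$. By connectedness, $v^\top Qw>0$ for all $v,w\in\mathcal K$.

If $Q_se=0$, then $w+\R e\subset\mathcal K$ for $w\in\mathcal K$. This forces $v^\top Qe=0$ for all $v\in\mathcal K$, and so $e=0$. Therefore $Q_s$ is nonsingular and $\mathcal K$ is an ellipsoidal cone. For nonzero $e\in\partial\mathcal K$, the functional $v\mapsto v^\top Qe$ supports $\mathcal K$ at $e$, so $Qe$ is a multiple of $Q_se$. Hence the eigenspaces of $Q_s^{-1}Q$ cover $\partial\mathcal K$. For $m\ge3$, finitely many proper subspaces cannot do so. Thus $Q$ is a multiple of $Q_s$, a contradiction.

The set of positive $v$ for which $H_v$ contains a positive vector is therefore nonempty, and it is open. The nonzero two-form $\Omega=Q-Q^\top$ vanishes on $H_v$ exactly when $(Q^\top v)\wedge\Omega=0$. For $m\ge3$, this confines $v$ to a proper subspace, which we can avoid.
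\end{proof}

\subsection{Saturated Polyhedra}

\begin{definition}
A simple polyhedron $P$ with the origin in its interior is \emph{$Q$-saturated} if, for every face $F$:
\begin{enumerate}
\item the relative interior of $F$ contains a strict rest point $y_F$ of $(Q,P)$;
\item $\det(Z_F^\top QZ_F)>0$, where the columns of $Z_F$ are a basis of the directions parallel to $F$.
\end{enumerate}
\end{definition}

For $Q=I$, the bounded examples are the simple perfectly centered polytopes of \cite{fukuda}. The map $y\mapsto Vy$ carries strict rest points of $(V^\top QV,P)$ to those of $(Q,VP)$ and preserves the determinant signs. It therefore suffices to treat triangular matrices.

Condition 2) and simplicity make the equation in \eqref{eq:rest}, together with the equations of $F$, a nonsingular linear system in $(y,\mu)$. Consequently, all the points $y_F$ persist, with positive multipliers, when a small constant is added to $Qy$ or when $P$ is slightly translated.

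\begin{proposition}\label{prop:saturated}
Let $Q\in\R^{r\times r}$ be lower triangular with unit diagonal. There is a $Q$-saturated polyhedron of each of the following types:
\begin{enumerate}
\item a translated orthant and a box;
\item a simplex;
\item for even $r$ and any $q\ge3$, a product of $r/2$ polygons with $q$ sides each.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Products.} Write
\[
Q=\begin{bmatrix}Q_1&0\\E&Q_2\end{bmatrix},
\]
and suppose $P_j$ is $Q_j$-saturated for $j=1,2$. We claim that $P_1\times\rho P_2$ is $Q$-saturated for large $\rho$. On a face $F_1\times\rho F_2$, the determinant is the product of those of the factors. At $y=(y_{F_1},\rho\eta)$, the first block of \eqref{eq:rest} holds. The second, divided by $\rho$, is the equation for $\eta\in F_2$ with the added constant $Ey_{F_1}/\rho$. Persistence proves the claim. For $r=1$, both $[-1,\infty)$ and $[-1,1]$ are saturated, so 1) follows.

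\emph{Simplices.} We use induction, starting from $[-1,1]$. Take $Q_2=1$ above, and let $P_1=\{y:a_i^\top y+d_i\ge0\}$ be a $Q_1$-saturated simplex. For large $\rho$, define the simplex
\[
P=\{(y,t):\ t+\rho\ge0,\ \ a_i^\top y+d_i(1-t/\rho)\ge0\ \forall i\}.
\]
Its faces are the apex $(0,\rho)$ and, for each face $F$ of $P_1$, the base face $2F\times\{-\rho\}$ and its join with the apex.

Let $\mu$ be the multiplier of $y_F$, extended by zeros, and set $\theta:=1-t/\rho$. The choice $y=\theta y_F$ with multiplier $\theta\mu$ solves the first block of \eqref{eq:rest}. If $\mu_0$ denotes the multiplier of the base, the last equation is
\[
t+\theta\kappa+\mu_0=0,\qquad \kappa:=Ey_F-\mu^\top d/\rho .
\]
On the base face, it gives $\mu_0=\rho-2\kappa>0$. On the join, $\mu_0=0$ gives $t=-\kappa/(1-\kappa/\rho)\in(-\rho,\rho)$. At the apex, use the strictly positive dependence $\sum_i\mu_ia_i=0$ among the normals of $P_1$, scaled so that $\mu^\top d=\rho^2$.

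The base face has determinant $\det(Z_F^\top Q_1Z_F)>0$. The join has the additional direction $(-y_F/\rho,1)$, so its determinant tends to the same number as $\rho\to\infty$. This proves 2).

\emph{Polygons.} By the product step, we may assume $r=2$. Let $e_1,e_2$ be the standard basis, and let
\[
\dot\gamma=\begin{bmatrix}0&1\\-1&0\end{bmatrix}Q\gamma,\qquad\gamma(0)=e_2 .
\]
Then $\dot\gamma(0)=e_1$ and $\dot\gamma^\top Q\gamma\equiv0$. The function
\[
\phi(\tau,t):=(\gamma(\tau)-\gamma(t))^\top Q\gamma(\tau)
\]
and its $t$-derivative vanish at $t=\tau$. At $(0,0)$, we have $\partial_t^2\phi=-\ddot\gamma^\top Q\gamma=\dot\gamma^\top Q\dot\gamma=1$. Hence $\phi(\tau,t)>0$ for all small $\tau\ne t$.

Take $q-1$ points $\gamma(t_j)$, with distinct small $t_j$ of both signs, together with $-e_2$. Their convex hull $P$ has the origin in its interior. Any two distinct points $w,w'$ among them satisfy
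\begin{equation}\label{eq:vertex}
(w-w')^\top Qw>0;
\end{equation}
for pairs involving $-e_2$, the left side is close to $2$. Thus each $w$ is a vertex with $Qw$ interior to its outer normal cone, so it is a strict rest point.

For an edge $F=[w,w']$ with direction $e=w'-w$, \eqref{eq:vertex} gives $e^\top Qw<0<e^\top Qw'$. Hence $e^\top Qe>0$, and $e^\top Qy_F=0$ at some relative interior point $y_F$. In the basis $(e,y_F)$, the form $Q$ is triangular with positive determinant, so $y_F^\top Qy_F>0$. Writing $Qy_F=-\mu_ia_i$ for the normal of this edge gives $\mu_id_i=y_F^\top Qy_F>0$. Finally, the face $P$ has rest point $0$ and determinant one.
\end{proof}

\section{Matching Lower Bounds}

We first count the sinks over vertices, which are stable by Lemma~\ref{lem:lift}. We then give a condition under which every face of even codimension contributes a sink.

\subsection{A Dichotomy for Every Loop}

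\begin{theorem}\label{thm:dichotomy}
If $m=1$ or the loop is dissipative, then $s(p)=1$ for all $p$. For every other loop,
\begin{equation}\label{eq:main}
\Big\lfloor\frac{p-2}{k}\Big\rfloor^{k}<s(p)\le2^{m+1}\binom pk,\qquad p\ge3k+2,
\end{equation}
and, if $m=2$, then $s(p)=p+1$ for all $p\ge3$. The lower bounds are realized by exponentially stable equilibria, on safe sets that do not depend on $\alpha$ and are bounded when $m=n$.
\end{theorem}

\begin{proof}
The first claim and the upper bounds follow from Thm.~\ref{thm:upper}. For the lower bounds, choose normal coordinates by Prop.~\ref{prop:output} and a matrix $V$ by Lemma~\ref{lem:tri}. The leading $2k\times2k$ block $Q_1$ of $V^\top QV$ has unit diagonal. For $q\ge3$, Prop.~\ref{prop:saturated} gives a $Q_1$-saturated product $P_1$ of polygons, with $kq$ facets and $q^k$ vertices.

If $m$ is even, apply Lemma~\ref{lem:lift} to $VP_1$. Each vertex gives a sink, so $s(kq)\ge q^k+1$. In particular, $s(p)\ge p+1$ for $m=2$.

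If $m$ is odd, then
\[
V^\top QV=\begin{bmatrix}Q_1&0\\e^\top&-1\end{bmatrix},\qquad e\ne0 .
\]
After a small translation of $P_1$, every vertex $w$ has $e^\top w\ne0$. Let $P=P_1\times[-\varepsilon,\varepsilon]$ with $0<\varepsilon<\min_w|e^\top w|$. For $t=\varepsilon\operatorname{sign}(e^\top w)$, the number $e^\top w-t$ has the sign of $t$. Hence the vertex $(w,t)$ is a strict rest point. Lemma~\ref{lem:lift}, applied to $VP$, gives $s(kq+2)\ge q^k+1$.

In both cases, $q=\lfloor(p-2)/k\rfloor$ yields \eqref{eq:main}.
\end{proof}

The bounds in \eqref{eq:main} imply
\[
(p/(2k))^k\le s(p)\le4\,(11p/k)^k .
\]
They determine $s(p)$ within a factor $2^{O(m)}$ that depends neither on $p$, nor on $n$, nor on the size of the violation of \eqref{eq:diss}.

\begin{corollary}\label{cor:tuning}
Let $m\ge2$. If $\im B$ is not $A$-invariant, in particular if $(A,B)$ is controllable and $m<n$, then \eqref{eq:main} holds for every stabilizing $K$, every $G\succ0$, and every $\alpha>0$. If $\im B$ is $A$-invariant, then for every stabilizing $K$, some $G\succ0$ gives $s(p)=1$ for all $p$.
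\end{corollary}

\begin{proof}
The space $\im B$ is $A$-invariant exactly when it is $A_0$-invariant, that is, when $A_{12}=0$. By \eqref{eq:blocks}, this is necessary for dissipativity. Conversely, invariance gives $A_0B=BA_B$ with $A_B$ Hurwitz. Choosing $G^{-1}\succ0$ with $A_BG^{-1}+G^{-1}A_B^\top\prec0$ yields \eqref{eq:diss}.
\end{proof}

\begin{remark}
For even $m$, the safe sets in the proof of Thm.~\ref{thm:dichotomy} carry an equilibrium on every face. The localization to active faces in \cite[Prop.~1]{source} therefore cannot be sharpened by excluding any proportion of the faces, even for one fixed nondissipative loop with even $m$.
\end{remark}

\subsection{Exact Counts Near the Dissipative Boundary}

Let $m=n\ge2$, and let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $\frac12(A_0M+MA_0^\top)M^{-1}$. In normal coordinates, they are the eigenvalues of $\frac12(A_0+A_0^\top)$, the instantaneous growth rates of the nominal flow. Dissipativity means $\nu_1\le0$. We consider the open condition
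\begin{equation}\label{eq:two}
\nu_1>0>\nu_1+\nu_2 .
\end{equation}
Its second inequality is the classical condition for contraction of areas \cite{muldowney}.

\begin{lemma}\label{lem:two}
Suppose the two largest eigenvalues of the symmetric part of a real matrix $Y$ have negative sum. If $Z$ has orthonormal columns, then $Z^\top YZ$ is Hurwitz if and only if $\det(-Z^\top YZ)>0$.
\end{lemma}

\begin{proof}
Suppose $Z^\top YZ$ has two eigenvalues, counted with multiplicity, in the closed right half-plane. Its complex Schur form then gives orthonormal $v_1,v_2$ with $\Re(v_1^*Yv_1+v_2^*Yv_2)\ge0$. This contradicts Ky Fan's variational formula for the sum of the two largest eigenvalues. So there is at most one such eigenvalue, and it is real. It is present exactly when $\det(-Z^\top YZ)\le0$.
\end{proof}

\begin{theorem}\label{thm:exact}
For every loop with $m=n\ge2$ that satisfies \eqref{eq:two},
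\[
s(p)=2^{p-1},\qquad 1\le p\le2k+1 .
\]
If $n$ is even, some simplex has $2^n$ sinks and some parallelepiped has $(3^n+1)/2$ sinks. These are the largest possible numbers for the two shapes.
\end{theorem}

\begin{proof}
The case $p=1$ is immediate. Let $p\ge2$ and $r:=2\lfloor p/2\rfloor\le2k$. In normal coordinates, $Q=A_0$ is Hurwitz and has a positive vector, so it is nonsymmetric. Lemma~\ref{lem:tri} gives
\[
V^\top A_0V=\begin{bmatrix}Q_1&0\\E&Q_2\end{bmatrix},
\]
where $Q_1$ is $r\times r$ with unit diagonal and $\det Q_2=(-1)^n$. Let $P_1$ be a $Q_1$-saturated translated orthant if $p$ is even, and a $Q_1$-saturated simplex if $p$ is odd. In both cases, $P_1$ has $p$ facets, and each subset of $[p]$ of even size is the tight set of a face.

Take $\cC=V(P_1\times\R^{n-r})$. A face $F$ of $P_1$ with tight set $\cI$ gives the strict rest point $V(y_F,-Q_2^{-1}Ey_F)$. The corresponding face of $\cC$ has dimension $n-|\cI|$. For an orthonormal basis $Z$ of its directions, $\det(Z^\top A_0Z)$ has the sign of $\det(Z_F^\top Q_1Z_F)\det Q_2$. Therefore
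\[
\operatorname{sign}\det(-Z^\top A_0Z)=(-1)^{|\cI|}.
\]
By Lemmas~\ref{lem:lift} and~\ref{lem:two}, the equilibrium is exponentially stable whenever $|\cI|$ is even. This gives $2^{p-1}$ sinks, matching Thm.~\ref{thm:upper}. For even $n$ and $p=n+1$, $\cC$ is a simplex.

For even $n$, the same argument with $r=n$ and a saturated box gives
\[
\sum_{j\ \mathrm{even}}\binom nj2^j=\frac{3^n+1}{2}
\]
sinks. For any parallelepiped, a label contains at most one facet from each opposite pair. By Cor.~\ref{cor:adjacent}, the labels form an independent set in the grid graph $\{-1,0,1\}^n$. This graph has a Hamiltonian path, so there are at most $(3^n+1)/2$ labels.
\end{proof}

By Thm.~\ref{thm:upper}, the range $p\le2k+1$ cannot be extended for any loop.

\section{Illustrative Examples and Discussion}

The first example shows how abruptly the global stability guarantee of \cite{source} can be lost.

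\begin{example}
Let $n$ be even, $B=G=I$, $|\varepsilon|<1$, and
\[
A_0=\begin{bmatrix}\varepsilon&-1\\1&-1\end{bmatrix}\oplus(-I_{n-2}).
\]
This matrix is Hurwitz, with $\nu_1=\varepsilon$ and $\nu_2=-1$. By \eqref{eq:mode}, each mode has the form $-\alpha I+\Pi(A_0+\alpha I)$ with $\Pi$ an orthogonal projector. If $\varepsilon<0$ and $\alpha$ is large, then $\|A_0+\alpha I\|_2<\alpha$. All modes then share the strict Lyapunov function $\|x\|^2$, and \cite[Thm.~2]{source} gives global exponential stability on every admissible safe set. At $\varepsilon=0$, the origin is still the only equilibrium. For every $\varepsilon\in(0,1)$, some simplex has $2^n$ sinks for all $\alpha>0$.
\end{example}

An extremal parallelepiped can be written in closed form.

\begin{example}
Let $\dot x=u$ with $n$ even. Let $L$ be lower triangular, with diagonal entries $1$ and all entries below the diagonal equal to $4$. With $\mathbf1$ the all-ones vector, take
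\[
G=I+2\,\mathbf1\mathbf1^\top,\qquad K=-G^{-1}L,\qquad |x_i|\le5^{i-1}.
\]
Since $\frac12(L+L^\top)=2\,\mathbf1\mathbf1^\top-I$, we have $\nu_1=\frac{2n-1}{2n+1}$ and $\nu_2=-1$. Lemma~\ref{lem:two} shows that $A_0$ is Hurwitz. The equilibrium equation is $Lx+C\mu=0$. Because $4\sum_{j<i}5^{j-1}<5^{i-1}$, each sequence of choices
\[
x_i\in\Big\{-5^{i-1},\ -4\sum_{j<i}x_j,\ 5^{i-1}\Big\}
\]
is a strict rest point for $L$. All principal minors of $L$ equal one, so the box is $L$-saturated. As in Thm.~\ref{thm:exact}, the $(3^n+1)/2$ points with an even number of active bounds are sinks. Ten states and twenty constraints give $29{,}525$ sinks.
\end{example}

The last example illustrates Cor.~\ref{cor:tuning} on a planar point mass.

\begin{example}
Let $\ddot z=u$ in $\R^2$, with nominal input $-z-\dot z$ and $G=I$. The outputs
\[
y_1=\dot z_1+z_1,\qquad y_2=\dot z_2+4z_1+z_2
\]
define normal coordinates with
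\[
A_{11}=\begin{bmatrix}-1&0\\-4&-1\end{bmatrix},\qquad
Q=\begin{bmatrix}-1&0\\4&-1\end{bmatrix}.
\]
Impose $|3y_1-y_2|\le1$ and $|y_2-y_1|\le5$. At the vertices $(3,8)$ and $(-2,-7)$, the vector $Qy$ equals
\[
\tfrac12(3,-1)+\tfrac92(-1,1)\quad\text{and}\quad\tfrac12(3,-1)+\tfrac12(1,-1),
\]
respectively. These are positive combinations of the outer normals. By symmetry, all four vertices give sinks, and with the origin they attain $s(4)=5$.
\end{example}

These are worst-case counts of point attractors. They say nothing about the sizes of the basins or about periodic orbits. The constructed safe sets can be badly scaled, and for $m<n$ they are unbounded cylinders.

\section{Conclusions}

For a fixed linear loop, the worst-case number of stable equilibria under $p$ admissible affine constraints is either one or of order $p^{\lfloor m/2\rfloor}$. For $m\ge2$, the inequality $A_0M+MA_0^\top\preceq0$ decides between the two cases, and no tuning of a controllable underactuated plant satisfies it. The universal bound $2^{p-1}$ is attained for $p\le2\lfloor m/2\rfloor+1$ by all fully actuated loops satisfying \eqref{eq:two}. It remains open whether the area-contraction condition in \eqref{eq:two} can be removed, and what the optimal constants in \eqref{eq:main} are for $m\ge3$.

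\end{document}
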